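\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Prob}{\textnormal{Prob}}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Riding the Swing:\\ Prize Allocation in Team Contests with Correlated Battles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Two managers divide victory-contingent rewards among players who meet in pairwise battles. We ask whether their schedules remain aligned when a common shock, drawn after rewards are fixed, shifts the log-odds of all battles equally. If this swing has a log-concave density, the probability of meeting any win quota is strictly log-concave in the baseline odds. Under the technology condition used for independent battles, which allows Tullock powers up to one, the allocation game then has a unique equilibrium, and it is aligned. Conversely, a continuous positive density $f$ vanishing at infinity must be log-concave if every normalized $f^\beta$, $\beta\ge1$, supports a pure equilibrium in all majority contests with a given Tullock power. A gap in the swing's support, or unequal exposure to a normal swing, rules out pure equilibrium in some majority contest, however small the Tullock power.
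\end{abstract}

\section{Introduction}

Teammates tend to have good and bad days together. Playing conditions suit one squad, an evaluator warms to one consortium, or the national mood turns against a party in every district. A manager who promises her players shares of a collective prize usually does so before she knows which kind of day it will be. From her position, the battles are correlated.

For independent battles, Kuang, Lu and Zhu (2026, hereafter KLZ) prove \emph{reward schedule alignment}: under a curvature condition on technologies, rival managers divide their budgets in identical proportions. Correlation gives a manager a new reason to break ranks. On a bad day, her team's victory depends on holding its strongholds. On a good day, the strongholds are safe and other battles matter. She might do better to prepare for one of these scenarios than to compromise between them. Log-concavity of her winning probability in each scenario does not exclude this, because an average of log-concave functions need not be log-concave. Which kinds of common uncertainty preserve alignment?

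We add a \emph{swing} to the team contest of KLZ. The swing is a random number, realized after rewards are announced, that is added to the log-odds of every battle. Our main result is that a swing with a log-concave density requires no further restriction on technology. For any number of battles, win quota, budgets, and costs, the curvature condition of KLZ yields a unique equilibrium, which is pure and aligned. This covers normal, logistic, and uniform swings of every variance. Each battle's share is proportional to
\[
\text{salience}=\text{discriminatory power}\times\E[\text{closeness}\times\text{pivotality}].
\]

The shape of the distribution matters. Consider majority contests with a common Tullock power $r\in(0,1]$. A swing with two possible values, however close together, destroys pure equilibrium for some costs and number of battles. So does any continuous positive density that vanishes at infinity and is not log-concave, once it is raised to a high enough power and normalized. Between these cases lies a quantitative tradeoff. If the slope of the log-density never rises by more than $J$, then $r\le1/(1+J)$ suffices. For integer $J\ge2$, no bound larger than $1/J$ does.

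Why does log-concavity suffice? A marginal reward matters through the event that a team just meets its quota. Conditional on that event, the identity of the battles won carries no information about the swing. The manager's gain from tilting her schedule is then bounded by a sum of two variances, one over winning coalitions and one over swings. Concavity of elementary symmetric means controls the first, and log-concavity of the swing controls the second. Together they do not exceed the loss from diminishing returns within battles.

These results have limits. Battles carry equal weight, rewards are precommitted, and the swing is uniform in log-odds. The last restriction cannot be dropped: even a normal swing can destroy pure equilibrium if some battles are more exposed to it than others. Our negative results concern exact equilibrium. They may use many battles or lopsided costs, and we do not claim that the profitable deviations are large.

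The closest work is KLZ, which builds on Fu, Lu and Pan (2015). Its December 2026 version proves strict log-concavity in odds and uniqueness among mixed strategies for every quota, with independent battles. That is our case of a constant swing. We borrow its reduced form and its interiority, alignment, and constant-sum arguments. Our contribution is the curvature analysis under correlation and its converse. Chen, Gao, Lu and Wang (2026) introduce private abilities into team contests but retain independence across battles.

The paper also relates to electoral targeting. Snyder (1989) studies parties seeking a majority of independent districts. Str\"omberg (2008) allows a normal national swing and unequal weights, working with a normal approximation to the electoral-vote total. Our results use exact winning probabilities. Finally, battle outcomes here follow the item-response model of Rasch (1960), and the conditional independence used above is his sufficiency property.

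Section~\ref{sec:model} describes the game, and Section~\ref{sec:eq} establishes the main results. Section~\ref{sec:disc} considers other forms of correlation, comparative statics, and applications. Section~\ref{sec:conc} concludes. Remaining proofs are in the Appendix.

\section{Model}\label{sec:model}

Teams $A$ and $B$ meet in $n\ge2$ pairwise battles, with different players in each. Team $A$ wins if it takes at least $q\in\{1,\dots,n\}$ battles, and $B$ wins otherwise. A \emph{majority contest} has $n=2N+1$ and $q=N+1$.

The managers first announce, simultaneously, rewards $v_{it}\ge0$ with $\sum_tv_{it}=W_i>0$ for $i\in\{A,B\}$. Each maximizes her team's winning probability. A swing $\omega$ is then drawn from a commonly known law $\mu$ and observed. Finally, all players simultaneously choose efforts $e_{it}\ge0$. Player $i(t)$ is risk neutral, pays $c_{it}e_{it}$ with $c_{it}>0$, and collects $v_{it}$ if team $i$ wins. Write $k\triangleq W_B/W_A$.

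\subsection{Contest Technology and the Swing}

Let $\Lambda(z)\triangleq e^z/(1+e^z)$. At positive efforts, $A$ wins battle $t$ with probability
\[
\Lambda\bigl(\ell_t(\log(e_{At}/e_{Bt}))+\omega\bigr).
\]
Positive effort beats zero effort surely, and two zero efforts give a fair coin flip. Outcomes are independent given efforts and $\omega$.

\begin{assumption}\label{ass}
Each $\ell_t$ is twice continuously differentiable, with $\ell_t'>0$ and $\ell_t(z)\to\pm\infty$ as $z\to\pm\infty$. For a constant $\kappa\ge1$, it satisfies the \textbf{curvature condition}
\begin{equation}\label{eq:curv}
|\ell_t''(z)|\le\ell_t'(z)\bigl(1-\kappa\,\ell_t'(z)\bigr)\qquad\text{for all }z.
\end{equation}
\end{assumption}

The weakest case, $\kappa=1$, is Assumption 1 of KLZ and is maintained throughout. For the Tullock technology $\ell_t(z)=r_tz$, condition \eqref{eq:curv} says $r_t\le1/\kappa$.

\begin{definition}
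The swing has \textbf{defect} at most $J\ge0$ if it is constant or has a density $f_0e^{\xi}$, where $f_0\ge0$ is log-concave and $\xi$ is Lipschitz with $0\le\xi'\le J$ almost everywhere. It is \textbf{log-concave} if this holds with $J=0$.
\end{definition}

For a smooth positive density $f$, this means that $(\log f)'$ never rises by more than $J$ between one point and a later one. To see this, take $(\log f_0)'$ to be the running infimum of $(\log f)'$. A Cauchy swing of scale $L$, for example, has defect $1/L$.

\subsection{Preliminaries}

For each $\omega$, the technology $\ell_t+\omega$ satisfies the assumptions of KLZ. By their Lemmas 1 and 2, a battle with positive rewards and positive pivotality has a unique effort equilibrium, with $e_{At}/e_{Bt}=c_{Bt}v_{At}/(c_{At}v_{Bt})$. Pivotality multiplies both players' stakes and cancels. Hence $A$ wins battle $t$ with conditional probability
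\[
p_t=\Lambda(\eta_t+\omega),\qquad
\eta_t\triangleq h_t\Bigl(\log\frac{v_{At}}{v_{Bt}}\Bigr),\qquad
h_t(u)\triangleq\ell_t\Bigl(u+\log\frac{c_{Bt}}{c_{At}}\Bigr).
\]
We call $x_t\triangleq e^{\eta_t}$ the \emph{baseline odds} and write $\bar p_t\triangleq1-p_t$. As in KLZ, we complete the allocation game by giving a battle funded by only one team to that team and deciding an unfunded battle by a fair coin. ``Equilibrium'' always means Nash equilibrium of this completed game.

Let $X_t$ indicate that $A$ wins battle $t$, and let $K\triangleq\sum_tX_t$. At positive rewards, manager $A$ receives
\[
\Prob_A=G(\eta)\triangleq\Pr(K\ge q),
\]
and manager $B$ receives $1-G(\eta)$. Conditional winning probabilities have bounded derivatives of every order, so we may differentiate under the expectation. Let $g$ and $H$ be the gradient and Hessian of $G$. With \emph{pivotality} $\theta_t\triangleq\Pr(K-X_t=q-1\mid\omega)$,
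\begin{equation}\label{eq:g}
g_t=\E[p_t\bar p_t\theta_t]>0.
\end{equation}

\begin{lemma}\label{lem:int}
For any swing, all rewards are positive in every pure equilibrium.
\end{lemma}

\section{Equilibrium Characterization}\label{sec:eq}

First-order conditions select one candidate whatever the swing. We then ask which swings make this candidate an equilibrium.

\subsection{Reward Schedule Alignment}

Put $\eta_t^*\triangleq h_t(-\log k)$, and define the \emph{salience} of battle $t$ as $S_t\triangleq h_t'(-\log k)\,g_t(\eta^*)$.

\begin{proposition}\label{prop:align}
For any swing, the only possible pure equilibrium is
\begin{equation}\label{eq:cand}
v_{it}^*=W_i\,\frac{S_t}{\sum_sS_s},\qquad i\in\{A,B\},\quad t=1,\dots,n.
\end{equation}
At this profile, each manager's marginal return is the same in all battles.
\end{proposition}

\begin{proof}
Manager $i$'s marginal return in battle $t$ is $g_th_t'/v_{it}$. By Lemma~\ref{lem:int}, it is constant across battles in a pure equilibrium. Both schedules are therefore proportional to $(g_th_t')_t$, and the budgets give $v_{Bt}=kv_{At}$. Thus $\eta=\eta^*$, which yields \eqref{eq:cand}. At that profile, the marginal return is $\sum_sS_s/W_i$.
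\end{proof}

\subsection{Main Results}

\begin{theorem}[Alignment under a common swing]\label{thm:main}
Suppose the swing has defect at most $J$ and Assumption~\ref{ass} holds with $\kappa=1+J$. For every $n$, $q$, and all budgets and costs, \eqref{eq:cand} is the unique equilibrium, even when mixed strategies are allowed. In particular, this holds for every log-concave swing and all Tullock powers $r_t\in(0,1]$.
\end{theorem}

For the converse, fix the budgets and $r\in(0,1]$. Call a swing \emph{$r$-robust} if every majority contest with common Tullock power $r$ has a pure equilibrium, whatever $N$ and the costs. By Theorem~\ref{thm:main}, a swing with defect at most $J$ is $r$-robust when $r\le1/(1+J)$.

\begin{theorem}[Limits of alignment]\label{thm:conv}
Fix any $r\in(0,1]$.
\begin{enumerate}
\item[(i)] Let $f$ be a continuous positive density that tends to zero at $\pm\infty$. The swings with densities proportional to $f^\beta$, $\beta\ge1$, are all $r$-robust if and only if $f$ is log-concave. Otherwise, robustness fails for all sufficiently large $\beta$.
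\item[(ii)] A swing whose support is not an interval is not $r$-robust.
\item[(iii)] For every integer $J>1/r$, some swing with defect at most $J$ is not $r$-robust. The failure occurs with $N=J$.
\end{enumerate}
\end{theorem}

The exponent $\beta$ measures how precisely the swing can be forecast. For densities proportional to $\exp(-|\omega/L|^\alpha)$, raising $\beta$ is the same as lowering the scale $L$. Such swings are therefore $r$-robust at all scales exactly when $\alpha\ge1$. Part (i) concerns a family of laws. A single law need not be log-concave to be robust at small $r$, as the Cauchy example shows.

The idea behind (i) and (ii) is that managers weight swings by how well they explain a narrow victory. Without log-concavity, the best explanation can jump from one swing to another when costs change slightly, and salience jumps with it. The two managers' second-order conditions together forbid such jumps. Appendix~\ref{app:eq} gives the proof.

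\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf}

We use the following bound, which is proved for $\kappa=1+J$ in Section~\ref{sec:lc}:
\begin{equation}\label{eq:key}
a^\top Ha<\kappa\sum_tg_ta_t^2\qquad\text{at every $\eta$, whenever $a\ne0$ and $g^\top a=0$.}
\end{equation}

\noindent\textbf{Existence.}
Fix $\mathbf v_B^*$ and a feasible $\mathbf v_A\ne\mathbf v_A^*$. Let $\varphi(\tau)$ be $A$'s payoff from $\mathbf v(\tau)=(1-\tau)\mathbf v_A^*+\tau\mathbf v_A$. This function is twice continuously differentiable on $[0,1)$. It is continuous at $1$ by dominated convergence, since $\mathbf v_B^*$ is positive and $h_t(-\infty)=-\infty$.

Put $b_t=v_t'(\tau)/v_t(\tau)$. Along the segment, $a_t\triangleq\eta_t'=h_t'b_t$, so $a\neq0$. By \eqref{eq:curv},
\[
\eta_t''=(h_t''-h_t')b_t^2\le-\kappa a_t^2.
\]
Thus $\varphi'=g^\top a$ and $\varphi''\le a^\top Ha-\kappa\sum_tg_ta_t^2$. By \eqref{eq:key}, $\varphi''<0$ wherever $\varphi'=0$.

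Proposition~\ref{prop:align} gives $\varphi'(0)=0$, so $\varphi'$ is negative just to the right of zero. It cannot return to zero in $(0,1)$, because $\varphi''\ge0$ at a first return. Hence $\varphi(1)<\varphi(0)$, and $\mathbf v_A^*$ is the unique best response to $\mathbf v_B^*$.

Manager $B$ faces the same problem with quota $n-q+1$, technologies $-\ell_t(-z)$, and swing $-\omega$. These technologies satisfy Assumption~\ref{ass}. The reflected density is $[f_0(-\omega)e^{-J\omega}]\,e^{\xi(-\omega)+J\omega}$, which has defect at most $J$. So $\mathbf v_B^*$ is the unique best response to $\mathbf v_A^*$.

\medskip
\noindent\textbf{Uniqueness.}
If $(\sigma_A,\sigma_B)$ is any mixed equilibrium of this constant-sum game, then
\[
\Prob_A(\sigma_A,\mathbf v_B^*)\ge\Prob_A(\sigma_A,\sigma_B)\ge\Prob_A(\mathbf v_A^*,\sigma_B)\ge\Prob_A(\mathbf v_A^*,\mathbf v_B^*).
\]
Uniqueness of the best response forces $\sigma_A$ to be the point mass at $\mathbf v_A^*$. The same applies to $B$.\qed

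\subsection{Log-concavity under a Common Swing}\label{sec:lc}

\begin{theorem}\label{thm:lc}
Let $1\le q\le n$.
\begin{enumerate}
\item[(i)] If the swing has defect at most $J$, then \eqref{eq:key} holds with $\kappa=1+J$.
\item[(ii)] If the swing is log-concave, then $\Pr(K\ge q)$ is strictly log-concave in the baseline odds $x\in(0,\infty)^n$.
\end{enumerate}
\end{theorem}

We first bound the Hessian by a variance conditional on $K=q$. We then split this variance into a coalition term and a swing term, and bound each.

\paragraph{From the Hessian to a variance.}
Given $a\in\mathbb R^n$, define
\[
Y\triangleq\sum_ta_t\bar p_tX_t,\qquad \widetilde Y\triangleq\sum_ta_tp_t(1-X_t).
\]

\begin{lemma}\label{lem:hess}
We have $g^\top a=\E[\one_{\{K=q\}}Y]$ and
$a^\top Ha=\E[\one_{\{K=q\}}Y^2]-\E[\one_{\{K=q-1\}}\widetilde Y^2]$.
\end{lemma}

\begin{proof}
It suffices to compare coefficients for fixed $\omega$. The events $\{K=q,X_t=1\}$ and $\{K=q-1,X_t=0\}$ have conditional probabilities $p_t\theta_t$ and $\bar p_t\theta_t$. This gives the first identity. It also gives the diagonal of the second, because the derivative of $p_t\bar p_t\theta_t$ in $\eta_t$ is $\bar p_t^{\,2}\,p_t\theta_t-p_t^2\,\bar p_t\theta_t$. For $s\ne t$, the derivative in $\eta_s$ is
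\[
p_t\bar p_tp_s\bar p_s\bigl[\Pr(K-X_t-X_s=q-2\mid\omega)-\Pr(K-X_t-X_s=q-1\mid\omega)\bigr].
\]
This equals
\[
\bar p_t\bar p_s\Pr(K=q,\,X_t=X_s=1\mid\omega)-p_tp_s\Pr(K=q-1,\,X_t=X_s=0\mid\omega).\qedhere
\]
\end{proof}

Let $Z\triangleq\Pr(K=q)$. Write $\E_q$, $\Var_q$, and $\Cov_q$ for moments conditional on $K=q$. Lemma~\ref{lem:hess} implies
\begin{equation}\label{eq:var}
a^\top Ha\le Z\Var_q(Y)\qquad\text{whenever }g^\top a=0.
\end{equation}

\paragraph{Separating the coalition from the swing.}
Given $\omega$, the probability that $A$ wins exactly a set $U$ of $q$ battles is
\begin{equation}\label{eq:rasch}
\prod_{t\in U}x_t\cdot\frac{e^{q\omega}}{\prod_s(1+x_se^\omega)}.
\end{equation}
The first factor depends only on $U$ and the second only on $\omega$. Hence $X$ and $\omega$ are independent given $K=q$. Define
\[
\pi_t\triangleq\E_qX_t,\qquad m_t\triangleq\E_q\bar p_t,\qquad
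\Gamma_{ts}\triangleq\Cov_q(p_t,p_s),\qquad\Gamma_t\triangleq\sum_s\Gamma_{ts}.
\]
Then $g_t=Z\pi_tm_t$. The number $\pi_t$ is unaffected by the law of the swing or by a common rescaling of $x$. Also $\Gamma_{ts}\ge0$, since $p_t$ and $p_s$ both increase in $\omega$.

\begin{lemma}\label{lem:split}
$\Var_q(Y)\le\sum_t\pi_t(m_t^2+\Gamma_t)a_t^2$.
\end{lemma}

\begin{proof}
Conditioning on $X$ and using independence gives
\[
\Var_q(Y)=\Var_q\Bigl(\sum_ta_tm_tX_t\Bigr)+\sum_{t,s}\E_q[X_tX_s]\,\Gamma_{ts}\,a_ta_s.
\]
Let $\mathsf e_q$ be the elementary symmetric polynomial of degree $q$. Marcus and Lopes (1957) show that $\mathsf e_q^{1/q}$ is concave on the positive orthant, so $\log\mathsf e_q$ is concave. Its second derivative along $x_t(1+\tau b_t)$ at $\tau=0$ is $\Var_q(\sum_tb_tX_t)-\sum_t\pi_tb_t^2$. Taking $b_t=a_tm_t$ bounds the first term by $\sum_t\pi_tm_t^2a_t^2$.

The second term has nonnegative symmetric coefficients. Using $a_ta_s\le(a_t^2+a_s^2)/2$ and then $\E_q[X_tX_s]\le\pi_t$ bounds it by $\sum_t\pi_t\Gamma_ta_t^2$.
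\end{proof}

\paragraph{Bounding the swing term.}
The shape of the swing enters through an integration by parts, of the kind behind the one-dimensional variance inequality of Brascamp and Lieb (1976).

\begin{lemma}\label{lem:cov}
If the swing has defect at most $J$, then $\Gamma_t\le\E_q[p_t\bar p_t]+Jm_t$.
\end{lemma}

\begin{proof}
A constant swing has $\Gamma_t=0$. Otherwise, let $I$ be the interior of the support of $f_0$, and let $\zeta$ be the right derivative of $\log f_0$ on $I$. By \eqref{eq:rasch}, the density $\rho$ of $\omega$ given $K=q$ is locally Lipschitz on $I$, with
\[
\rho'/\rho=\zeta+\xi'+q-\sum_sp_s\qquad\text{almost everywhere.}
\]
The function $\chi\triangleq p_t-\E_qp_t$ is strictly increasing and vanishes at some $\omega_0\in I$. Since $\zeta$ is nonincreasing, $\chi\zeta\le\chi\,\zeta(\omega_0)$. For $\omega_1<\omega_0<\omega_2$ in $I$, it follows that
\[
0\le\bigl[\chi\rho\bigr]_{\omega_1}^{\omega_2}
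\le\int_{\omega_1}^{\omega_2}\Bigl[p_t\bar p_t+\chi\Bigl(\zeta(\omega_0)+q+\xi'-\sum_sp_s\Bigr)\Bigr]\rho\,d\omega.
\]
The bracket is bounded, so we may let $(\omega_1,\omega_2)$ expand to $I$. Because $\E_q\chi=0$, we obtain $\Gamma_t\le\E_q[p_t\bar p_t]+\E_q[\chi\xi']$. Finally, $\chi\le m_t$ and $0\le\xi'\le J$.
\end{proof}

\paragraph{Proof of part (i).}
Set $d_t\triangleq(\E_q[p_t\bar p_t]-\Gamma_t)/m_t$. Lemma~\ref{lem:cov} and $\Gamma_t\ge0$ give $-J\le d_t<1$. Since $\E_q[p_t\bar p_t]=m_t-m_t^2-\Gamma_{tt}$, we have $m_t^2+\Gamma_t=m_t(1-d_t)-\Gamma_{tt}$. Combining \eqref{eq:var} with Lemma~\ref{lem:split} yields
\begin{equation}\label{eq:fine}
a^\top Ha\le\sum_tg_t\Bigl(1-d_t-\frac{\Gamma_{tt}}{m_t}\Bigr)a_t^2\qquad\text{whenever }g^\top a=0.
\end{equation}
If the swing has a density, then $\Gamma_{tt}>0$. If it is constant, then $d_t=p_t>0$. In both cases the factor in parentheses is strictly below $1+J$.\qed

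\paragraph{Proof of part (ii).}
Differentiating $\log G$ twice along $x_t(1+\tau a_t)$ shows that it suffices to prove
\begin{equation}\label{eq:lcgoal}
a^\top Ha<\sum_tg_ta_t^2+\frac{(g^\top a)^2}{G}\qquad\text{for all }a\ne0.
\end{equation}
We need two facts about the direction $\one=(1,\dots,1)$. First, differentiate $g_t=\pi_t\E[\bar p_t\Pr(K=q\mid\omega)]$ in this direction. Since $\pi_t$ is unchanged, \eqref{eq:rasch} gives
\begin{equation}\label{eq:H1}
(H\one)_t=Z\pi_t\,\E_q\Bigl[\bar p_t\Bigl(q-\sum_sp_s\Bigr)-p_t\bar p_t\Bigr]
=g_t\Bigl(q-\sum_s\E_qp_s-d_t\Bigr).
\end{equation}
Second, $F(\omega)\triangleq\Pr(K\ge q\mid\omega)$ is log-concave, because
\[
\frac{F'(\omega)}{F(\omega)}=\frac{\mathsf e_q(x)\sum_t\pi_t\bar p_t}{\sum_{j\ge q}\mathsf e_j(x)e^{(j-q)\omega}}
\]
is decreasing. Convolution preserves log-concavity (Pr\'ekopa, 1973), so $G(\eta+\tau\one)=\E F(\omega+\tau)$ is log-concave in $\tau$. That is, $\one^\top H\one\le(g^\top\one)^2/G$.

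Write $a=b+\bar a\one$ with $g^\top b=0$. If $\bar a=0$, part (i) gives \eqref{eq:lcgoal}. Otherwise, \eqref{eq:fine} and \eqref{eq:H1} give
\begin{align*}
a^\top Ha&\le\sum_tg_t(1-d_t)b_t^2-2\bar a\sum_tg_td_tb_t+\frac{(g^\top a)^2}{G}\\
&=\sum_tg_t\bigl(b_t^2+d_t\bar a^2-d_ta_t^2\bigr)+\frac{(g^\top a)^2}{G}.
\end{align*}
Here $0\le d_t<1$, so the last sum is strictly less than $\sum_tg_t(b_t^2+\bar a^2)=\sum_tg_ta_t^2$.\qed

\section{Discussion}\label{sec:disc}

\subsection{The Role of Uniform Exposure}

Suppose now that battle $t$ receives its own log-odds shock $\omega_t$, so that $p_t=\Lambda(\eta_t+\omega_t)$. Conditioning on the whole vector of shocks, the proofs of Lemma~\ref{lem:int}, Proposition~\ref{prop:align}, and Lemma~\ref{lem:hess} apply unchanged. The factorization \eqref{eq:rasch} is lost.

\begin{proposition}\label{prop:exp}
Consider majority contests with common Tullock power $r\in(0,1]$.
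\begin{enumerate}
\item[(i)] If $r\le1/(N+1)$, then \eqref{eq:cand} is the unique equilibrium for every joint law of the shocks.
\item[(ii)] Let $\omega$ be standard normal and $\alpha_1\ne\alpha_2$. Suppose $N$ battles receive the shock $\alpha_1\omega$ and the others receive $\alpha_2\omega$. For all sufficiently large $N$, some costs admit no pure equilibrium.
\end{enumerate}
\end{proposition}

By Theorem~\ref{thm:conv}(iii), the bound in (i) cannot be raised above $1/N$ for $N\ge2$, even with a uniform swing. A distribution-free guarantee thus requires battles to become noisier as their number grows. The threshold $1/(N+1)$ also appears in Fan, Kuang and Lu (2026), where two individuals choose costly efforts in identical independent battles.

\subsection{Comparative Statics}

Return to a uniform swing. Equilibrium outcomes can be generated by thresholds $T_t$, independent of each other and of $\omega$, with $\Pr(T_t\le z)=\Lambda(\eta_t^*+z)$. Team $A$ wins battle $t$ when $\omega\ge T_t$. Call the battle with the $q$th smallest threshold the \emph{tipping-point battle}. Its winner always wins the contest.

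\begin{proposition}\label{prop:cs}
Consider swings with log-concave densities.
\begin{enumerate}
\item[(i)] If the swing increases in the likelihood-ratio order and $\eta_t^*<\eta_s^*$, then $v_{it}^*/v_{is}^*$ weakly increases for both managers.
\item[(ii)] Let the density be $f(\omega/L)/L$, with $0$ in the interior of the support of $f$. As $L\to\infty$, the equilibrium shares converge to shares proportional to
\[
h_t'(-\log k)\Pr(t\text{ is the tipping-point battle}).
\]
\end{enumerate}
\end{proposition}

By (i), good news for $A$ moves both managers' rewards toward $B$'s strongholds. KLZ find a shift in the same direction when $A$'s quota rises. By (ii), under a diffuse swing a battle earns its reward through its rank among the battles. With a common Tullock power, the limiting shares do not depend on the budgets, since $k$ shifts all thresholds equally.

\subsection{Implications and Applications}

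\paragraph{Team sports.}
Take the best-of-three example of KLZ, with $r=1$, equal budgets, and baseline odds $(1,4,2)$. Independent battles give shares $(45,36,50)/131$, so the even battle is paid a quarter more than the most lopsided one. In the diffuse limit, the first share is
\[
\int_0^\infty\frac{6z\,dz}{(1+z)^2(1+2z)(1+4z)}=\frac{10}{3}\log2-2\approx0.310.
\]
The second share is the same, because these two battles lie symmetrically about the third in log-odds. The premium for being evenly matched disappears.

\paragraph{Legislative elections.}
If $v_{it}$ is campaign spending and $h_t$ is taken as the primitive technology, our allocation game is a Blotto game for control of a chamber. Theorem~\ref{thm:main} gives its unique equilibrium for any number of heterogeneous single-seat districts, provided each $h_t$ satisfies Assumption~\ref{ass} and the national swing is log-concave and uniform in log-odds.

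\section{Concluding Remarks}\label{sec:conc}

Reward schedule alignment does not require independent battles. It survives every uniform log-concave swing under the technology condition that suffices without one. Gaps in the support and unequal exposure can overturn it at any Tullock power in $(0,1]$.

Two questions remain open. For integer $J\ge2$, we locate the largest Tullock power that is safe for all swings of defect at most $J$ only between $1/(1+J)$ and $1/J$. We also do not describe mixed play when the aligned candidate fails.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Proofs for Section~\ref{sec:model}}

\subsection*{Proof of Lemma~\ref{lem:int}}

We follow the argument for Lemma 4 of KLZ. A manager who funds every battle wins with positive probability, so both teams do so in equilibrium. Thus $A$ has at most $q-1$ sure wins and $B$ at most $n-q$. Which battles are sure does not depend on $\omega$. It follows that $\theta_t>0$ for all $t$ and $\omega$.

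Suppose only one manager funds battle $t$. She can move half of that reward to a battle she does not win surely. She keeps $t$ and strictly raises her chance in the other battle for every $\omega$, which is profitable. Hence each battle is funded by both managers or by neither.

If neither funds $t$, manager $A$ can move $\varepsilon$ to it from a funded battle. As $\varepsilon\downarrow0$, her gain tends to $\E[\theta_t]/2>0$, again a contradiction.\qed

\section{Proofs for Section~\ref{sec:eq}}\label{app:eq}

This part proves Theorem~\ref{thm:conv}. Lemmas~\ref{lem:soc} and~\ref{lem:jump} concern a fixed $N$, swing, and common Tullock power $r$ for which the majority contest has a pure equilibrium at all costs.

\begin{lemma}\label{lem:soc}
Give two disjoint nonempty groups of battles baseline log-odds $y_1$ and $y_2$, and hold any other battles fixed. With subscripts denoting derivatives in $(y_1,y_2)$,
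\begin{equation}\label{eq:soc}
\bigl|G_{11}G_2^2-2G_{12}G_1G_2+G_{22}G_1^2\bigr|\le\frac1r\,G_1G_2(G_1+G_2).
\end{equation}
\end{lemma}

\begin{proof}
Choose costs so that $\eta^*$ is the given vector. By Proposition~\ref{prop:align}, equilibrium rewards are proportional to $g$. Let $a_t$ equal $G_2$ on the first group, $-G_1$ on the second, and zero elsewhere. Then $g^\top a=0$, so the deviations $v_{At}^*(1+\tau a_t/r)$ and $v_{Bt}^*(1-\tau a_t/r)$ are feasible for small $|\tau|$.

At $\tau=0$, each deviation gives $\eta_t'=a_t$. The first gives $\eta_t''=-a_t^2/r$, and the second gives $\eta_t''=a_t^2/r$. The two second-order conditions therefore imply $|a^\top Ha|\le\sum_tg_ta_t^2/r$, which is \eqref{eq:soc}.
\end{proof}

The same proof applies with battle-specific shocks. Inequality \eqref{eq:soc} is preserved when $G$ is multiplied by a positive constant, and under convergence of first and second derivatives.

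Define
\[
\psi(z)\triangleq\log(\cosh z+\cosh1),\qquad R(z)\triangleq\frac{1+e^{z+1}}{1+e^{z-1}}.
\]
The identity $(1+e^{z+1})(1+e^{z-1})=2e^{z+\psi(z)}$ shows that the positive even function $\psi$ is strictly convex, with $\psi'(\pm\infty)=\pm1$. The function $R$ increases strictly from $1$ to $e^2$. For $c\in\mathbb R$, let $\bar R(c)$ be the mean of $R(c+\omega)$ under the law proportional to
\begin{equation}\label{eq:post}
\Lambda'(c+\omega+1)\,e^{-N\psi(c+\omega)}\,\mu(d\omega).
\end{equation}

\begin{lemma}[Salience cannot jump]\label{lem:jump}
There is an absolute constant $C$ such that $|\bar R(c)-\bar R(c')|\le C\sqrt{|c-c'|/r}$ for all $c,c'$.
\end{lemma}

\begin{proof}
Give $N+1$ battles log-odds $y_1=c+b$ and the other $N$ log-odds $y_2=c-b$. For each $b$, $G$ rises from $0$ to $1$ in $c$ with positive derivative. Each level curve is thus the graph of a smooth function $c=\gamma(b)$ on the whole line. Its slope is $\gamma'=(G_2-G_1)/(G_1+G_2)$, and its tangent in the coordinates $(y_1,y_2)$ is $2(G_2,-G_1)/(G_1+G_2)$. Differentiating $G$ twice along the curve and applying \eqref{eq:soc} gives
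\[
|\gamma''|\le\frac{4G_1G_2}{r(G_1+G_2)^2}\le\frac1r.
\]
Take $c>c'$, and let $D$ be the difference between the curves through $c$ and $c'$ at $b=1$. Level curves do not cross, so for all $\tau$,
\[
0\le D(1+\tau)\le(c-c')+D'(1)\tau+\tau^2/r.
\]
Hence $D'(1)^2\le4(c-c')/r$.

It remains to express the slope at $b=1$ through $\bar R$. Let $t$ belong to the first group and $s$ to the second. By \eqref{eq:rasch}, $\bar p_t\Pr(K=q\mid\omega)\mu(d\omega)$ is proportional to \eqref{eq:post}. Since $\bar p_s/\bar p_t=R(c+\omega)$, we get $m_s/m_t=\bar R(c)$. Therefore
\[
\frac{G_2}{G_1}=\Theta\bar R(c),\qquad\Theta\triangleq\frac{N\pi_s}{(N+1)\pi_t},
\]
and $\Theta$ does not depend on $c$. Exchanging $t$ and $s$ in coalitions that contain exactly one of them shows that $e^{-2}\le\pi_s/\pi_t\le1$. So $e^{-2}/2\le\Theta\le1$. The slope $(\Theta\bar R-1)/(\Theta\bar R+1)$ thus has derivative at least $e^{-2}(1+e^2)^{-2}$ in $\bar R\in[1,e^2]$. The claim follows.
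\end{proof}

The next lemma is an analogue of the Bunt--Motzkin theorem that closed Euclidean sets with unique nearest points are convex.

\begin{lemma}\label{lem:two}
Let $V:\mathbb R\to\mathbb R$ be continuous and not convex, with $V(\pm\infty)=\infty$. For some $\lambda>0$ and $c$, the function $V(\omega)+\lambda\psi(c+\omega)$ has two distinct minimizers.
\end{lemma}

\begin{proof}
Suppose the minimizer is always unique. It is locally bounded in $(\lambda,c)$, and hence continuous. Let $\omega_0$ minimize $V$. We show that $V$ has a supporting line at each $y>\omega_0$. The case $y<\omega_0$ is symmetric, so $V$ is then convex, a contradiction.

Take $L>\max\{y,0\}$. Start at $(\lambda,c)=(1/L,-\omega_0)$, where the minimizer is $\omega_0$. Move $c$ to $-L$ and then let $\lambda\to\infty$, so that the minimizer tends to $L$. At some $(\lambda_L,c_L)$ on this path it equals $y$. Thus
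\[
V(\omega)\ge V(y)+\lambda_L\bigl[\psi(c_L+y)-\psi(c_L+\omega)\bigr]\qquad\text{for all }\omega.
\]
If $\lambda_L=1/L$ for arbitrarily large $L$, then $|\psi'|\le1$ shows that $y$ minimizes $V$. Otherwise $c_L=-L$ for all large $L$, and the bracket tends to $\omega-y$. Taking $\omega=y+1$ shows that $\lambda_L$ is bounded. Any limit point of $\lambda_L$ is then the slope of a supporting line at $y$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:conv}}

For parts (i) and (ii), we find $c_0$ and $\omega_-<\omega_+$ such that, for every small $\varepsilon>0$,
\begin{equation}\label{eq:jump}
\begin{aligned}
\limsup\bar R(c_0+\varepsilon)&\le R(c_0+\varepsilon+\omega_-),\\
\liminf\bar R(c_0-\varepsilon)&\ge R(c_0-\varepsilon+\omega_+),
\end{aligned}
\end{equation}
along a family of contests with $N\to\infty$. Because $R$ is continuous and strictly increasing, we can fix $\varepsilon$ so that the second right-hand side exceeds the first by more than $C\sqrt{2\varepsilon/r}$. The conclusion of Lemma~\ref{lem:jump} then eventually fails, so some costs admit no pure equilibrium.

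\medskip
\noindent\emph{Part (i).}
Powers of a log-concave density are log-concave, so Theorem~\ref{thm:main} gives sufficiency. If $f$ is not log-concave, apply Lemma~\ref{lem:two} to $V=-\log f$. This gives $\lambda$, $c_0$, and minimizers $\omega_-<\omega_+$.

Take $N=\lceil\lambda\beta\rceil$. The law \eqref{eq:post} has density proportional to $\exp\{-\beta[V(\omega)+\lambda\psi(c+\omega)]\}$ times a factor between $\Lambda'(c+\omega+1)e^{-\psi(c+\omega)}$ and $\Lambda'(c+\omega+1)$. Both bounds are positive, integrable, and independent of $\beta$. As $\beta\to\infty$, the law therefore concentrates on any neighborhood of the set of minimizers of $V+\lambda\psi(c+\cdot)$.

For $c>c_0$, strict convexity makes $\psi(c+\omega)-\psi(c_0+\omega)$ strictly increasing in $\omega$. No minimizer then exceeds $\omega_-$. Likewise, for $c<c_0$ none lies below $\omega_+$. Since $R$ is bounded, continuous, and increasing, \eqref{eq:jump} follows.

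\medskip
\noindent\emph{Part (ii).}
Let $\omega_-<\omega_+$ be support points with no support between them, and put $c_0=-(\omega_-+\omega_+)/2$. For small $\varepsilon>0$, the unique minimizer of $\psi(c_0+\varepsilon+\cdot)$ on the support is $\omega_-$. That of $\psi(c_0-\varepsilon+\cdot)$ is $\omega_+$. As $N\to\infty$, the laws \eqref{eq:post} concentrate at these points, which gives \eqref{eq:jump}.

\medskip
\noindent\emph{Part (iii).}
Let the density be proportional to $\exp\{-(J+1)\omega+J\max(\omega,0)\}$ on $[-L,L^2]$ and zero elsewhere. Its defect is at most $J$. Take $N=J$, and suppose a pure equilibrium exists at all costs. Give $J$ battles log-odds $y_1$, one battle $y_2-M$, and the other $J$ battles $-2M$.

Outcomes in which $A$ wins any of the last $J$ battles contribute $O(e^{-2M})$ to $G$ and its derivatives. As $M\to\infty$, we therefore have, together with first and second derivatives,
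\[
e^MG\to e^{y_2}\Phi(y_1),\qquad\Phi(y)\triangleq\E\bigl[e^\omega\Lambda(y+\omega)^J\bigr].
\]
Applied to this limit, \eqref{eq:soc} gives
\[
\frac{\Phi''}{\Phi'}\le\frac1r+\Bigl(1+\frac1r\Bigr)\frac{\Phi'}{\Phi}.
\]
For $j=0,1,2$ and $\omega\le0$, the $j$th derivative of $\Lambda^J$ is $J^je^{J\omega}(1+O(e^\omega))$. For $\omega\ge0$, the function $\Lambda^J-1$ and its first two derivatives are $O(e^{-\omega})$. Up to a common normalizing constant,
\[
\Phi(0)=L^2+O(L),\qquad\Phi'(0)=JL+O(1),\qquad\Phi''(0)=J^2L+O(1).
\]
Since $J>1/r$, the inequality fails for large $L$.\qed

\section{Proofs for Section~\ref{sec:disc}}

\subsection*{Proof of Proposition~\ref{prop:exp}}

\noindent\emph{Part (i).}
On $\{K=q\}$, the sum $Y$ has at most $q$ nonzero terms. Lemma~\ref{lem:hess} and the Cauchy--Schwarz inequality give, for $a\ne0$,
\[
a^\top Ha\le q\sum_ta_t^2\,\E[\one_{\{K=q\}}\bar p_t^{\,2}X_t]<q\sum_tg_ta_t^2.
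\]
Thus \eqref{eq:key} holds for both teams with $\kappa=N+1$, and the argument of Section~\ref{sec:pf} applies.

\medskip
\noindent\emph{Part (ii).}
Suppose a pure equilibrium exists at all costs. Give the first $N$ battles log-odds $y_1-M$, another $N$ battles $y_2-M$, and the last battle $M$. The normal law has all exponential moments. By dominated convergence, $e^{NM}G$ converges with its derivatives, as $M\to\infty$, to
\[
\sum_{j=0}^N\binom Nj^2\exp\Bigl\{jy_1+(N-j)y_2+\tfrac12\bigl(j\alpha_1+(N-j)\alpha_2\bigr)^2\Bigr\}.
\]
Choose $y_1-y_2=-N(\alpha_1^2-\alpha_2^2)/2$. The terms are then proportional to $\binom Nj^2e^{\delta(j-N/2)^2}$, where $\delta=(\alpha_1-\alpha_2)^2/2>0$. Normalize them to a distribution of $j$. By symmetry, the two first derivatives of the limit are equal, and \eqref{eq:soc} becomes
\[
\E(2j-N)^2\le N/r.
\]
Before normalization, the terms with $|j-N/2|\le N/4$ total at most $4^Ne^{\delta N^2/16}$, while the term $j=0$ is $e^{\delta N^2/4}$. Hence $\E(2j-N)^2\ge(1-o(1))N^2/4$, a contradiction for large $N$.\qed

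\subsection*{Proof of Proposition~\ref{prop:cs}}

\noindent\emph{Part (i).}
The ratio $S_t/S_s$ depends on the swing only through $m_t/m_s$. This is the mean of $(1+x_se^\omega)/(1+x_te^\omega)$ under the law proportional to $\bar p_s\Pr(K=q\mid\omega)\mu(d\omega)$. The integrand increases in $\omega$ because $x_t<x_s$. A likelihood-ratio increase in $\mu$ raises this law in the same order, and hence raises the mean.

\medskip
\noindent\emph{Part (ii).}
The density $f$ is bounded, and it is continuous and positive at zero. By \eqref{eq:g} and dominated convergence, $Lg_t/f(0)\to\int p_t\bar p_t\theta_t\,d\omega$. Here $p_t\bar p_t$ is the density of $T_t$, and $\theta_t$ is the probability that exactly $q-1$ other thresholds lie below $\omega$. The integral is therefore the probability that $t$ is the tipping-point battle.\qed

\end{document}
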